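\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\title{Circuits and the Integer Programming Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\zz}{\mathbb{Z}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\lin}{span}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Ho\c{s}ten and Sturmfels gave a formula for the largest gap between an
integer program and its linear relaxation over all right-hand sides, and
they computed it in polynomial time in fixed dimension. We give a formula
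in terms of circuits, and we extend the polynomial time computation to a
class of matrices that includes fixed dimension, fixed codimension and
$N$-fold matrices. For arbitrary matrices we approximate the gap within
a factor $1+\eps$, in a running time whose degree in the bit length does
not depend on the dimension.
\end{abstract}

\section{Introduction}

Let $A$ be an integer $d\times n$ matrix with columns $A_1,\ldots,A_n$,
and let $c\in\zz^n$. Each $b\in\zz^d$ defines an integer program
\begin{equation}\label{ip}
{\rm Minimize}\quad c\cdot u\quad\hbox{subject to}\quad Au=b,\ u\in\nn^n .
\end{equation}
Its linear relaxation allows all real $u\geq 0$. Put $V=\ker(A)$,
$\LL=V\cap\zz^n$ and $m=\dim V$. We assume that $m\geq1$ and that
$c\cdot v\geq0$ for all nonnegative $v\in V$, so that the feasible
programs are bounded. The \emph{integer programming gap} $\gap(A,c)$ is
the largest difference between the optimal values of (\ref{ip}) and of its
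relaxation, over all $b$ for which (\ref{ip}) is feasible. Rational costs
reduce to integer costs by scaling.

A vector $u\in\nn^n$ is \emph{optimal} if it solves (\ref{ip}) for $b=Au$.
The monomials $x^u$ with $u$ not optimal span an ideal $M(A,c)$.
Ho\c{s}ten and Sturmfels \cite{HS} showed that the gap is found by solving
one linear program for each irreducible component of $M(A,c)$, and that it
can be computed in polynomial time when $d$ and $n$ are fixed. The
strongest extension known to us is due to Eisenbrand and Shmonin
\cite{ES}. They treat programs in inequality form with a fixed number of
variables, which in our notation means that only $m$ is fixed. The degree
estimates behind these two algorithms grow faster than exponentially with
the dimension; see \cite[\S1]{BW} and \cite[Theorem 4.1]{ES}. Computing
the gap is NP-hard for group problems \cite{Ali} and for fixed $d$
\cite{EHPS}. Positive results for fixed $d$, concerning unit costs and
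pseudopolynomial time, are found in \cite{EHPS} and \cite{BERW}.

We approach the gap through circuits. A \emph{circuit} is a nonzero
vector in $\LL$ of minimal support which is not a proper multiple of
another vector in $\LL$. We call $c\cdot v$ the \emph{cost} of $v$. An
\emph{$r$-average} is a vector
$$ q\;=\;\frac1r\left(\frac{g^1}{c\cdot g^1}+\cdots+
   \frac{g^r}{c\cdot g^r}\right), $$
where $g^1,\ldots,g^r$ are circuits of positive cost, not necessarily
distinct, that lie in a common closed orthant. The \emph{gap value}
$\gamma(q)$ is the optimal value of the mixed integer program
\begin{equation}\label{aux}
\begin{array}{ll}
{\rm Minimize} & \lambda\\
\hbox{subject to} & h\in\LL,\quad c\cdot h\geq1,\\
 & h_i\leq\lambda q_i+1\ \hbox{ if } q_i>0,\qquad
   h_i\leq0\ \hbox{ if } q_i\leq0 .
\end{array}
\end{equation}
Let $\gap_r(A,c)$ be the largest gap value of an $r$-average, or zero if
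no circuit has positive cost.

\begin{thm}\label{formula}
We have $\gap(A,c)=\max_r\gap_r(A,c)$, and for every $r\geq1$,
$$ \gap_r(A,c)\;\leq\;\gap(A,c)\;\leq\;
   \Bigl(1+\frac{m-1}{r}\Bigr)\gap_r(A,c). $$
The factor on the right is best possible for all $m$ and $r$.
\end{thm}

The number of $r$-averages is bounded in terms of $n$ and $r$ alone. By
contrast, the number of irreducible components can be exponential in the
bit length even in fixed dimension \cite[Example 2.5]{HS}. If the minimal
generators of $M(A,c)$ are known, then no program has to be solved, because
\begin{equation}\label{closed}
\gamma(q)\;=\;\min_a\ \max_{i\,:\,a_i>0}\ \frac{a_i-1}{q_i}.
\end{equation}
Here $x^a$ runs over the minimal generators with $a_i=0$ whenever
$q_i\leq0$.

We prove Theorem \ref{formula} in Section 2, for general lattice programs.
In Section 3 we let the dimension grow. For $S\subseteq\{1,\ldots,n\}$,
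let $V_S$ be the projection of $V$ onto the coordinates in $S$. We say
that $(A,S)$ is \emph{$k$-tame} if
\begin{equation}\label{tame}
\dim V_S\leq k\qquad\hbox{and}\qquad
\sum_{i\notin S}|g_i|\leq k\quad\hbox{for every circuit } g .
\end{equation}

\begin{thm}\label{exact}
Fix $k\geq1$. Given a $k$-tame pair $(A,S)$ and a cost vector $c$, one can
compute $\gap(A,c)$ exactly in time polynomial in the binary encoding
length of $A$ and $c$.
\end{thm}

None of $d$, $n$ and $m$ is fixed here. For $S=\{1,\ldots,n\}$, condition
(\ref{tame}) just says $m\leq k$. So Theorem \ref{exact} contains
\cite[Theorem 1.2]{HS} and the standard form version of the result of
\cite{ES}. For $S=\emptyset$ it covers all matrices whose circuits have
bounded $\ell_1$-norm. Individual programs with such matrices are known to
be tractable \cite{BKKPS}, \cite{DHOW}, but we know of no earlier
polynomial algorithm for their gap. We also show that the $\ell_1$-norm in
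(\ref{tame}) cannot be replaced by the maximum norm unless
${\rm P}={\rm NP}$. Section 4 applies Theorem \ref{exact} to $N$-fold
matrices and to contingency tables with one unbounded factor.

In Section 5 we return to arbitrary matrices and turn Theorem
\ref{formula} into an approximation scheme.

\begin{thm}\label{approx}
Let $L$ be the binary encoding length of $A$, $c$ and a rational number
$\eps\in(0,1]$. A right-hand side $b$ for which the optimal values of
(\ref{ip}) and its relaxation differ by at least $\gap(A,c)/(1+\eps)$ can
be computed, together with that difference, in deterministic time
$$ m^{O(m)}\cdot(n/\eps)^{m-1}\cdot L^{O(1)} . $$
The implied constants are absolute.
\end{thm}

Thus approximating the gap is fixed-parameter tractable in $n$ and
$1/\eps$. We show that this fails for the parameter $m$ in place of $n$,
unless ${\rm FPT}={\rm W[2]}$.

\smallskip

To see the formula at work, take the coin problem from \cite[\S1]{HS}:
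$$ A=\begin{bmatrix}1&1&1&1\\1&5&10&25\end{bmatrix},\qquad c=(0,1,0,1).$$
Its ideal is $M(A,c)=\langle x_2^3x_4,\,x_2^6,\,x_2^3x_3^4,\,
x_1^5x_4^3\rangle$. The four $1$-averages are
$$ \tfrac19(-5,9,-4,0),\quad \tfrac15(-5,6,0,-1),\quad
   \tfrac13(5,0,-8,3),\quad \tfrac14(0,3,-4,1). $$
By (\ref{closed}) their gap values are $5$, $25/6$, $12/5$ and $8/3$, so
$\gap_1(A,c)=5$. Nine copies of the third vector and ten copies of the
fourth give the $19$-average $\frac1{38}(30,15,-68,23)$. Its gap value is
$76/15$, the gap found in \cite{HS}.

\section{The circuit formula for lattice programs}

In this section $\LL\subseteq\zz^n$ is any lattice of rank $m$, and $V$ is
its real span. The \emph{lattice program} for $z\in\nn^n$ minimizes
$c\cdot u$ over $(z+\LL)\cap\nn^n$. Its relaxation minimizes $c\cdot u$
over the nonnegative vectors in $z+V$. The assumptions and definitions of
Section 1 carry over, and we write $\gap(\LL,c)$ and $\gap_r(\LL,c)$.

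\begin{thm}\label{latformula}
We have $\gap(\LL,c)=\max_r\gap_r(\LL,c)$, and
$\gap(\LL,c)\leq\frac{r+m-1}{r}\gap_r(\LL,c)$ for every $r\geq1$.
\end{thm}

Call $h\in\LL$ \emph{improving} if $c\cdot h\geq1$. A vector $u\in\nn^n$
is optimal if and only if no improving $h$ satisfies $h\leq u$. Hence $0$
is optimal, and every vector in $\nn^n$ below an optimal vector is optimal.
We write $v^+$ for the positive part of $v$, and we round vectors
coordinatewise. A vector $v\in V$ is \emph{admissible} if
$\lceil v^+\rceil$ is optimal.

A sum of vectors is \emph{conformal} if its terms lie in a common closed
orthant. In such a sum the positive parts add up. Every $v\in V$ is a
conformal sum of positive multiples of at most $m$ circuits, with rational
multipliers if $v$ is rational \cite[Lemma 4.10]{Stu}. The next lemma
combines the rounding step in \cite[Lemma 2.4]{HS} with the use of this
decomposition by Cook, Gerards, Schrijver and Tardos \cite{CGST}.

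\begin{lemma}\label{admissible}
The gap is the largest cost of an admissible vector. It is attained by a
conformal sum $\lambda_1g^1+\cdots+\lambda_pg^p$, where $0\leq p\leq m$,
the $g^j$ are circuits of positive cost, and the $\lambda_j$ are rational
with $0<\lambda_j<1$.
\end{lemma}

\begin{proof}
Let $u$ be optimal. The feasible points of the relaxation for $z=u$ are
the vectors $u-v$ with $v\in V$ and $v\leq u$. So the two optimal values
differ by
\begin{equation}\label{diff}
\max\{\,c\cdot v\;:\;v\in V,\ v\leq u\,\}.
\end{equation}
Each $v$ in (\ref{diff}) is admissible because $\lceil v^+\rceil\leq u$.
Conversely, each admissible $v$ occurs in (\ref{diff}) for
$u=\lceil v^+\rceil$. This proves the first claim and gives a rational
maximizer $v$. Decompose $v$ conformally into circuits and delete the
terms of nonpositive cost. This does not increase $v^+$ and does not
decrease the cost, so the result is again an admissible maximizer. If some
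$\lambda_j\geq1$, then the improving vector $g^j$ satisfies $g^j\leq v^+$,
which is impossible.
\end{proof}

\begin{lemma}\label{ray}
Let $q\in V$ be rational with $c\cdot q=1$. Then (\ref{aux}) has an
optimal value $\gamma(q)\geq0$, and for $\lambda\geq0$ the vector
$\lambda q$ is admissible if and only if $\lambda\leq\gamma(q)$. Moreover,
(\ref{closed}) holds.
\end{lemma}

\begin{proof}
Let $H$ be the set of improving $h$ with $h_i\leq0$ whenever $q_i\leq0$.
It contains a positive multiple of $q$. For $h\in H$ put
$\lambda(h)=\max\{(h_i-1)/q_i:q_i>0\}$. Since $0$ is optimal, $h$ has a
positive coordinate, so $\lambda(h)\geq0$. These numbers have a common
denominator, so they have a minimum, which is $\gamma(q)$.

Every improving $h\leq\lceil\lambda q^+\rceil$ lies in $H$. For $h\in H$,
the inequality $h\leq\lceil\lambda q^+\rceil$ is equivalent to
$\lambda>\lambda(h)$. This proves the criterion. In the same way, a
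minimal generator $x^a$ satisfies $a\leq\lceil\lambda q^+\rceil$ if and
only if it occurs in (\ref{closed}) and $\lambda$ exceeds the
corresponding maximum.
\end{proof}

\begin{lemma}\label{round}
Let $v=\lambda_1g^1+\cdots+\lambda_pg^p$ be a conformal sum, where
$1\leq p\leq m$, all $\lambda_j>0$, and the $g^j$ are circuits of positive
cost. For every $r\geq1$ there is an $r$-average $q$ formed from
$g^1,\ldots,g^p$ such that
$$ \frac{r}{r+m-1}\,(c\cdot v)\;q^+\;\leq\;v^+ . $$
\end{lemma}

\begin{proof}
The numbers $\alpha_j=(r+m-1)\lambda_j(c\cdot g^j)/(c\cdot v)$ add up to
$r+m-1$. Hence $\sum_j\lfloor\alpha_j\rfloor>r+m-1-p\geq r-1$, and there
are integers $0\leq r_j\leq\alpha_j$ with sum $r$. Let $q$ be the
$r$-average that uses $r_j$ copies of $g^j$. Then
$$ r\,q^+\;=\;\sum_j r_j\frac{(g^j)^+}{c\cdot g^j}\;\leq\;
   \sum_j\alpha_j\frac{(g^j)^+}{c\cdot g^j}\;=\;
   \frac{r+m-1}{c\cdot v}\;v^+ , $$
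as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{latformula}]
For each $r$-average $q$, the vector $\gamma(q)\,q$ is admissible and has
cost $\gamma(q)$. Thus $0\leq\gap_r(\LL,c)\leq\gap(\LL,c)$, and we may
assume that the gap is positive. Let $v$ be the maximizer in Lemma
\ref{admissible} and take $q$ from Lemma \ref{round}. Then
$\frac{r}{r+m-1}(c\cdot v)\,q$ is admissible, and Lemma \ref{ray} gives
the asserted inequality. Finally, $v/(c\cdot v)$ is a rational convex
combination of the vectors $g^j/(c\cdot g^j)$. So it is an $r$-average for
some $r$, and its gap value is at least $c\cdot v$.
\end{proof}

The following example completes the proof of Theorem \ref{formula}.

\begin{ex}
Choose positive integers $a_1,\ldots,a_m$ with sum $r+m-1$. Let
$\LL=\bigoplus_i(a_i+1)\zz$ and $c=(1,\ldots,1)$. A vector $v$ is
admissible if and only if $v\leq a$, so the gap is $r+m-1$. The
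$r$-averages are the vectors $q=(r_1,\ldots,r_m)/r$ with $r_i\in\nn$ and
$\sum r_i=r$. Since $\sum(a_i-1)=r-1$, we have $r_i\geq a_i$ for some $i$,
and so $\gamma(q)\leq r$. The same values arise for the block diagonal
matrix with blocks $[\,1\ \ a_i+1\,]$ and cost $(1,0)$ on each block. \qed
\end{ex}

\section{The gap in variable dimension}

Our goal in this section is Theorem \ref{exact}. Let $(A,S)$ be $k$-tame,
let $T$ be the complement of $S$, and put $D=k!$. A set of indices used as
a subscript selects those coordinates or columns. The word
\emph{bounded} will mean bounded by a function of $k$.

The \emph{Graver basis} consists of the nonzero vectors in $\LL$ that are
not conformal sums of two nonzero vectors in $\LL$. Every vector in $\LL$
is a conformal sum of Graver basis elements. So if $u$ is not optimal, then
some improving $h\leq u$ lies in the Graver basis. We need three known
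results. The first two are due to Bria\'nski, Kouteck\'y, Kr\'al',
Pek\'arkov\'a and Schr\"oder, and the third to Barvinok and Woods.

\begin{itemize}
\item[(F1)] \cite[Theorem 4]{BKKPS} There is a function $f$ such that, if
all circuits of a rational matrix have $\ell_1$-norm at most $k$, then all
elements of its Graver basis have $\ell_1$-norm at most $f(k)$.

\item[(F2)] \cite[Theorems 5 and 8]{BKKPS} For fixed $k$, such a matrix can
be transformed in polynomial time, by row operations, into a matrix of
dual tree-depth at most $k^2$. This means that the rows are the nodes of a
rooted forest, each path from a root to a leaf has at most $k^2$ nodes,
and the support of each column lies on one such path. (For fixed $k$, the
forest is found in polynomial time by trying all roots recursively.)

\item[(F3)] \cite[Theorems 1.7, 2.6 and Corollary 3.7]{BW} Fix $p$. Let
$X_0,\ldots,X_p$ be subsets of a common lattice $\zz^e$, each given as a
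coordinate projection of the integer points of a rational polytope in a
space of dimension at most $p$. Then one can decide in polynomial time
whether $X_0\subseteq X_1\cup\cdots\cup X_p$.
\end{itemize}

\begin{lemma}\label{list}
The circuits of $A$ can be listed in polynomial time.
\end{lemma}

\begin{proof}
Each circuit is supported on $S\cup R$ for some $R\subseteq T$ with
$|R|\leq k$. The vectors in $V$ supported on $S\cup R$ form a space of
dimension at most $2k$. The line through the circuit is cut out of this
space by fewer than $2k$ equations $v_i=0$. Conversely, each line obtained
in this way is spanned by a circuit. There are $n^{O(k)}$ choices to try.
\end{proof}

Let $E$ be the least common multiple of the nonzero entries of all
circuits. By Lemma \ref{list} it can be computed in polynomial time. In a
conformal decomposition of a Graver basis element $h$ into circuits, no
multiplier exceeds $1$. Therefore $\|h\|_\infty\leq nE$.

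\begin{lemma}\label{coords}
For every subspace $W$ of $\lin(A_T)$ there is a linear map
$\varphi:\lin(A_T)\to\rr^{\dim W}$ which is injective on $W$, such that
$\varphi(A_i)$ is integral and $\|\varphi(A_i)\|_\infty\leq Dk$ for all
$i\in T$.
\end{lemma}

\begin{proof}
Choose a basis of $\lin(A_T)$ among the columns of $A_T$. Any other column
$A_i$ of $A_T$ has coordinates $-g_j/g_i$ in this basis, where $g$ is a
circuit supported on $T$. These coordinates lie in
$\frac1D\zz\cap[-k,k]$. Select $\dim W$ coordinate functions that are
independent on $W$, and multiply them by $D$.
\end{proof}

Next we pass from circuits to the Graver basis, by a zero-sum argument of
the kind used for Lawrence liftings in \cite{SS}.

\begin{lemma}\label{graver}
There is an integer $K$, depending only on $k$, such that
$\|h_T\|_1\leq K$ for every element $h$ of the Graver basis of $A$.
\end{lemma}

\begin{proof}
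Let $x$ be a circuit of the lattice $V_T\cap\zz^T$. Lift $x$ to $V$ and
decompose the lift conformally. Some circuit $g$ in the decomposition has
$g_T\neq0$, and the support of $g_T$ lies in that of $x$. So $g_T$ is an
integer multiple of $x$, and $\|x\|_1\leq k$. By (F1), $h_T$ is a
conformal sum of vectors in $V_T\cap\zz^T$ of $\ell_1$-norm at most $f(k)$.

Now decompose $h$ conformally into circuits, project onto $S$, and apply
Carath\'eodory's theorem in $V_S$. This gives a conformal sum
$h_S=\sum_j\mu_jg^j_S$ with at most $k$ terms, where $\mu_j>0$ and the
$g^j$ are circuits. So $h_S$ is a conformal sum of
$\lfloor\mu_j\rfloor$ copies of each $g^j_S$ and of the integer vector
$\rho=\sum_j(\mu_j-\lfloor\mu_j\rfloor)g^j_S$. Pad all summands of $h_T$
and $h_S$ with zeros to vectors in $\zz^n$, and call the nonzero ones
\emph{pieces}. Then $h$ is the conformal sum of its pieces.

The space $W=A_TV_T=A_SV_S$ has dimension at most $k$, and it contains
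$Ap$ for every piece $p$. Take $\varphi$ from Lemma \ref{coords}. Since
$A_Sg^j_S=-A_Tg^j_T$ and $\|g^j_T\|_1\leq k$, all the vectors
$\varphi(Ap)$ are bounded. They add up to zero. Those that do not come
from $\rho$ are integral, so all of them are. No proper nonempty subfamily
adds up to zero, since otherwise $h$ would split conformally in $\LL$. By
Dickson's lemma, a fixed finite subset of $\zz^{\dim W}$ carries only
finitely many minimal zero-sum multisets. Hence the number of pieces is
bounded, and so is $\|h_T\|_1$.
\end{proof}

An admissible vector of largest cost may have huge denominators. The next
lemma confines them to $S$ and a bounded number of other coordinates.

\begin{lemma}\label{grid}
There are an admissible $v$ with $c\cdot v=\gap(A,c)$ and a set
$R\subseteq T$ with $|R|\leq k^2$ such that $Ev\in\zz^n$,
$\|v\|_\infty\leq nE$, and
$$ v_i\;\in\;\Gamma:=\tfrac1D\zz\cap[-nk,nk]\qquad
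   \hbox{for all } i\in T\setminus R . $$
\end{lemma}

\begin{proof}
The maximizer $v^0$ in Lemma \ref{admissible} has
$\|v^0\|_\infty\leq nE$ and $\|v^0_T\|_\infty\leq nk$. All points of the
polytope $\{v\in V:\lfloor v^0\rfloor\leq v\leq\lceil v^0\rceil\}$ obey
the same bounds and are admissible. Let $v$ be a vertex of largest cost.
There is a set $J$ of $m$ coordinates, linearly independent on $V$, such
that $v_J$ is integral. For $j\in J$ let $g^j$ be a circuit that vanishes
on $J\setminus\{j\}$. Then
$$ v\;=\;\sum_{j\in J}\frac{v_j}{g^j_j}\,g^j , $$
so $Ev$ is integral. The terms with $j\in T$ lie in $\frac1D\zz^n$ because
$|g^j_j|\leq k$. There are at most $\dim V_S\leq k$ other terms, and each
has at most $k$ nonzero coordinates in $T$. Let $R$ consist of these
coordinates.
\end{proof}

Fix any $R\subseteq T$ with $|R|\leq k^2$, and put $U=S\cup R$. Then
$\dim V_U\leq k+k^2$. We number the columns so that
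$T\setminus R=\{1,\ldots,t\}$, and we set
$$ W_j\;=\;\lin(A_1,\ldots,A_j)\cap\lin(A_{j+1},\ldots,A_n)
   \qquad(0\leq j\leq t). $$

\begin{lemma}\label{order}
The first $t$ columns can be ordered in polynomial time so that
$\dim W_j\leq 2k^2+k$ for all $j$.
\end{lemma}

\begin{proof}
Apply (F2) to $A_{T\setminus R}$. Assign to each column a leaf whose path
to the root contains the support of that column, and sort the columns by a
depth-first order of their leaves. A row which is nonzero in columns $i$
and $i'$ with $i\leq j<i'\leq t$ lies on the path of column $j$. There are
at most $k^2$ such rows. Hence
$\lin(A_1,\ldots,A_j)\cap\lin(A_{j+1},\ldots,A_t)$ has dimension at most
$k^2$. Under the map $v\mapsto\sum_{i\leq j}v_iA_i$, this space is the
image of $\{v\in V:v_U=0\}$, while $W_j$ is the image of $V$. So their
dimensions differ by at most $\dim V_U$.
\end{proof}

We now choose $v_1,\ldots,v_t$ one at a time. For a single $N$-fold
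program, Hemmecke, Onn and Romanchuk \cite{HOR} search for an improving
vector by a dynamic program over partial sums. We have to exclude all
improving vectors while $v$ varies. As is usual with alternating
quantifiers, we make the whole table of that inner search part of the
state of an outer one.

A \emph{prefix} of length $j$ is a vector $(v_1,\ldots,v_j)\in\Gamma^j$
such that $z=\sum_{i\leq j}v_iA_i$ lies in $W_j$. Let $H_j$ be the set of
all $h\in\zz^j$ with $\|h\|_1\leq K$ and $\sum_{i\leq j}h_iA_i\in W_j$.
The \emph{type} of $h\in H_j$ is the pair
$(\sum_{i\leq j}h_iA_i,\,\|h\|_1)$. The \emph{state} of a prefix is the
pair $(z,\pi)$, where
$$ \pi(y,\ell)\;=\;\max\Bigl\{\,\sum_{i\leq j}c_ih_i\;:\;h\in H_j
 \hbox{ has type }(y,\ell),\ h_i\leq\lceil v_i^+\rceil
 \hbox{ for all } i\leq j\Bigr\}. $$
The maximum of the empty set is $-\infty$.

\begin{lemma}\label{dp}
In polynomial time one can list the states of all prefixes of length $t$,
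and find for each state a prefix of largest cost.
\end{lemma}

\begin{proof}
Apply Lemma \ref{coords} to $W_j$, whose dimension is bounded. The vector
$D\varphi(z)$ is integral, with entries of absolute value at most
$(Dnk)^2$. So $z$ takes polynomially many values. For a type $(y,\ell)$,
the vector $\varphi(y)$ is integral with $\|\varphi(y)\|_\infty\leq DkK$.
So the number of types is bounded. Each $\pi(y,\ell)$ is $-\infty$ or the
cost of an element of $H_j$, and $|H_j|\leq(2n+1)^K$. Hence there are
polynomially many states, regardless of the size of $c$.

If $\sum_{i\leq j+1}x_iA_i\in W_{j+1}$, then
$\sum_{i\leq j}x_iA_i\in W_j$. So every prefix of length $j+1$ extends one
of length $j$, and every element of $H_{j+1}$ extends one of $H_j$.
Appending $v_{j+1}\in\Gamma$ to a prefix with state $(z,\pi)$ gives a
prefix if and only if $z'=z+v_{j+1}A_{j+1}$ lies in $W_{j+1}$. Its state
is then $(z',\pi')$, where for each type $(y,\ell)$ of $H_{j+1}$,
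$$ \pi'(y,\ell)\;=\;\max_a\;\bigl(\pi(y-aA_{j+1},\,\ell-|a|)
   +a\,c_{j+1}\bigr), $$
and $a$ runs over the integers with $|a|\leq\ell$ and
$a\leq\lceil v_{j+1}^+\rceil$. The new state depends only on the old state
and on $v_{j+1}$. We may therefore start from the empty prefix and keep, at
each length, one prefix of largest cost for each state.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Consider a prefix of length $t$ with state $(z,\pi)$. Complete it to a
vector $v\in\rr^n$ by setting $v_U=x/E$, where
\begin{equation}\label{outer}
x\in\zz^U,\qquad A_Ux=-Ez,\qquad\|x\|_\infty\leq nE^2 .
\end{equation}
Then $v\in V$. We claim that $v$ fails to be admissible if and only if, for
some type $(y,\ell)$ with $\pi(y,\ell)>-\infty$, there is $h\in\zz^U$ with
\begin{equation}\label{inner}
A_Uh=-y,\quad\|h\|_\infty\leq nE,\quad h\leq\lceil x^+/E\rceil,\quad
c_U\cdot h+\pi(y,\ell)\geq1 .
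\end{equation}
Indeed, such an $h$ and an element of $H_t$ attaining $\pi(y,\ell)$
together form an improving vector below $\lceil v^+\rceil$. Conversely, if
$v$ is not admissible, then an improving Graver basis element lies below
$\lceil v^+\rceil$. By Lemma \ref{graver} its first $t$ coordinates form an
element of $H_t$. Its other coordinates satisfy (\ref{inner}) for the type
of that element. This proves the claim. In particular, the set of $x$ that
give an admissible $v$ depends only on the state.

We maximize $c_U\cdot x$ over this set. The integer solutions of the
equations in (\ref{outer}), and those in (\ref{inner}), are empty or form
translates of the lattice $\ker(A_U)\cap\zz^U$, which has rank at most
$k+k^2$. We parametrize them using a Hermite normal form. The set
$P=\{i\in U:x_i>0\}$ is constant on each face of an arrangement of at most
$n$ hyperplanes in a space of bounded dimension. So its possible values can
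be listed in polynomial time.

Fix $P$ and an integer $\theta$. Let $X_0$ be the set of solutions of
(\ref{outer}) with $x_i\geq1$ for $i\in P$, with $x_i\leq0$ for
$i\notin P$, and with $c_U\cdot x\geq\theta$. For $x\in X_0$, the
condition $h\leq\lceil x^+/E\rceil$ is the linear system
$$ Eh_i\leq x_i+E-1\quad(i\in P),\qquad h_i\leq0\quad(i\in U\setminus P).$$
Thus, for each type, the vectors $x\in X_0$ for which (\ref{inner}) is
solvable form a projection of the integer points of a polytope of bounded
dimension. The number of types is bounded, so (F3) decides in polynomial
time whether these projections cover $X_0$. Binary search on $\theta$, for
each $P$, gives the largest cost of an admissible completion, or shows
that there is none.

We do this for each of the polynomially many sets $R$ and for each prefix
produced by Lemma \ref{dp}, and we return the largest total cost found. It
is the cost of an admissible vector, so it is at most the gap. It is at
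least the gap because, for the right $R$, the prefix of the vector in Lemma
\ref{grid} can be replaced by the stored prefix with the same state.
\end{proof}

\begin{rmk}
For $S=\emptyset$ one can take $R=\emptyset$, and (F3) is not needed. For
$S=\{1,\ldots,n\}$ only the last step remains. That step rests on
\cite{BW}, as does the algorithm in \cite{HS}, and we claim no better exact
running time in that case.
\end{rmk}

Bounding only the supports of the circuits would not suffice in Theorem
\ref{exact}, since the problem is NP-hard for fixed $d$ \cite{EHPS}. We now
show that bounding only their entries would not suffice either, and that
the degree of the polynomial must grow with $k$ unless
${\rm FPT}={\rm W[1]}$.

\begin{prop}
Deciding whether $\gap(A,c)>0$ is NP-hard for matrices whose circuits have
entries in $\{0,\pm1,\pm2\}$. It is ${\rm W[1]}$-hard when the parameter is
the largest $\ell_1$-norm of a circuit.
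\end{prop}

\begin{proof}
Given an integer $s\times N$ matrix $(a_{ij})$, we ask whether
$a_{1j_1}+\cdots+a_{sj_s}=0$ for some $j_1,\ldots,j_s$. This question
contains {\sc Partition}, so it is NP-hard. It is also W[1]-hard in $s$.
Indeed, the W[1]-hard problem {\sc Perfect Code} \cite{DF} asks whether $s$
members of a certain set family partition the ground set. Let each row list
the incidence vectors of the family as numbers in base $s+1$, and subtract
the number with all digits $1$ from the entries of the first row.

We use variables $z_{ij},z'_{ij},x,x'$. The equations defining $V$ say that
$z'_{ij}=-z_{ij}$, that the $s$ sums $\sum_jz_{ij}$ have a common value
$y$, and that $x'=x-2y$. The cost is $2\sum_{i,j}a_{ij}z_{ij}-y+x$, which
is nonnegative on the nonnegative vectors in $V$. Up to sign, a circuit
with $xx'\neq0$ has $x=x'=1$ and $z=0$. In a circuit with two nonzero
entries in a row of $z$, these are $1$ and $-1$, and $x$, $x'$ and the rest
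of $z$ vanish. Any other circuit has $y=\pm1$, one nonzero entry in each
row of $z$, and $\{|x|,|x'|\}=\{0,2\}$. So all circuits have entries in
$\{0,\pm1,\pm2\}$ and $\ell_1$-norm at most $2s+2$.

Suppose that $\sum_ia_{ij_i}=0$. Define $v\in V$ by $z_{ij_i}=1/2$ for all
$i$, all other $z_{ij}=0$, and $x=1$. Its cost is $1/2$. A vector in $\LL$
below $\lceil v^+\rceil$ has $z_{ij_i}=y\in\{0,1\}$, all other $z_{ij}=0$,
and $x\leq\min\{1,2y\}=y$, so it is not improving. Hence $v$ is admissible
and the gap is positive.

Suppose that no such sum vanishes, and let $u$ be optimal. For fixed $y$,
the largest cost in (\ref{diff}) is
$\Phi(y)-y+\min\{u_x,\,u_{x'}+2y\}$. Here $\Phi(y)$ is the maximum of
$2\sum a_{ij}z_{ij}$ over all $z$ with row sums $y$ whose entries lie
between given integer bounds. Filling each row greedily shows that $\Phi$
is defined on an interval with integer endpoints, that it is attained by an
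integral $z$ when $y$ is an integer, and that between consecutive integers
it is linear with a slope of the form $2\sum_ia_{ij_i}$. This slope has
absolute value at least $2$, while the remaining terms together have slopes
$\pm1$. So the largest cost is monotone between consecutive integers, and
(\ref{diff}) is attained in $\LL$. As $u$ is optimal, its value is zero.
\end{proof}

\section{An application to $N$-fold matrices and tables}

The $N$-fold matrices of \cite{DHOW} have the following shape. We allow the
blocks to differ from each other:
\begin{equation}\label{nfold}
A\;=\;\begin{bmatrix}B_1&B_2&\cdots&B_N\\ C_1&&&\\ &C_2&&\\
&&\ddots&\\ &&&C_N\end{bmatrix}.
\end{equation}

\begin{cor}\label{fold}
Fix $p$. If every block in (\ref{nfold}) has at most $p$ rows, at most $p$
columns, and entries of absolute value at most $p$, then $\gap(A,c)$ can be
computed in time polynomial in $N$ and the binary encoding length of $c$.
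\end{cor}

\begin{proof}
Write a circuit as $(g^1,\ldots,g^N)$ according to the blocks. Suppose that
more than $p+1$ of the $g^i$ are nonzero. For any $p+1$ of these, the
vectors $B_ig^i$ are linearly dependent, and such a dependence gives a
nonzero kernel vector of smaller support. So at most $p+1$ of the $g^i$ are
nonzero, and Cramer's rule bounds the norm of the circuit in terms of $p$.
Now apply Theorem \ref{exact} with $S=\emptyset$.
\end{proof}

The motivation in \cite[\S4]{HS} comes from disclosure limitation. Some
marginals of a contingency table are published, and one asks how small or
how large a given cell can be. The gap is the worst error made when this
question is answered by linear programming. It can be large even for binary
tables \cite{Sul}. The algorithms of \cite{HS} and \cite{ES} are polynomial
only when the space of tables with zero marginals has bounded dimension.
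We can let one factor grow.

\begin{cor}
Fix $d_1,\ldots,d_s$, and let $A$ compute a given collection of marginals
of $d_1\times\cdots\times d_s\times N$ tables. For every linear function
$c$ of the cells, $\gap(A,c)$ can be computed in time polynomial in $N$ and
the binary encoding length of $c$.
\end{cor}

\begin{proof}
Group the cells into $N$ slices by their last index. A marginal that
retains the last factor contributes equations within single slices. Any
other marginal contributes at most $d_1\cdots d_s$ equations in total. So
$A$ is a zero-one matrix of the shape (\ref{nfold}), with block sizes
independent of $N$, and Corollary \ref{fold} applies.
\end{proof}

\begin{ex}
For $3\times3\times N$ tables with all two-dimensional marginals we have
$n=9N$ and $m=4(N-1)$, and $A$ has rank $5N+4$. All three numbers grow with
$N$, yet the gap is computable in polynomial time. \qed
\end{ex}

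\section{Approximating the gap}

We now prove Theorem \ref{approx}. The argument works for any lattice $\LL$
given by a basis. To avoid trying all $r$-averages, we cover $V$ by few
cones spanned by circuits, using the standard pulling construction.

\begin{lemma}\label{flags}
In time $2^mn^{m-1}L^{O(1)}$ one can list at most $2^mn^{m-1}$ tuples of
$m$ circuits, each tuple lying in an orthant, such that every $v\in V$ is a
nonnegative combination of the circuits in one of the tuples.
\end{lemma}

\begin{proof}
The coordinate hyperplanes divide $V$ into a fan of pointed cones, whose
rays are spanned by the circuits. For a nonzero cone $F$ of this fan, let
$g(F)$ be the circuit on the ray through the lexicographically smallest
point of the polytope $\{v\in F:\|v\|_1=1\}$. It is found from the sign
vector of $F$ by linear programming. We list the tuple
$(g(F_1),\ldots,g(F_m))$ for each flag of cones
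$F_1\subset\cdots\subset F_m$ with $\dim F_j=j$.

Given $v$, choose a maximal cone $F_m$ containing it. Subtract from $v$ the
largest multiple of $g(F_m)$ for which the difference stays in $F_m$. The
difference lies in a facet $F_{m-1}$. Continuing in this way, we reach $0$
after $m$ steps. This proves the covering property.

It remains to enumerate the flags. Put $F_0=\{0\}$ and $Z_j=\lin(F_j)$.
Each $Z_{j-1}$ is cut out of $Z_j$ by one equation $v_i=0$, so there are at
most $n^{m-1}$ choices for $Z_1,\ldots,Z_{m-1}$. Fix these, and pick
$w\in Z_j\setminus Z_{j-1}$. The sign vector of $F_j$ arises from that of
$F_{j-1}$ by replacing its zeros with the corresponding signs of $w$ or
with those of $-w$. So there are two choices at each of the $m$ steps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{approx}]
Let $r=\max\{1,\lceil(m-1)/\eps\rceil\}$. For each tuple in Lemma
\ref{flags}, form all $r$-averages of its circuits of positive cost. There
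are at most $\binom{r+m-1}{m-1}\leq(9/\eps)^{m-1}$ of them, so the
resulting set $Q$ has at most $2(18n/\eps)^{m-1}$ elements.

Suppose that the gap is positive. Write an admissible vector of largest
cost in terms of one tuple, and delete the terms of nonpositive cost as in
Lemma \ref{admissible}. By Lemmas \ref{round} and \ref{ray}, some $q\in Q$
has $\gamma(q)\geq\gap(A,c)/(1+\eps)$. In particular, if $Q$ is empty, then
the gap is zero and we return $b=0$. Otherwise we choose $q\in Q$ of largest
gap value and return $b=Au$, where $u=\lceil\gamma(q)\,q^+\rceil$. The
vector $u$ is optimal. So the difference of the two optimal values for $b$
is the value of the linear program (\ref{diff}), which is at least
$\gamma(q)$.

We must still compute $\gamma(q)$ for $q\in Q$. Its denominator divides the
product of the numerators of the positive $q_i$, and it is at most the
least positive integer $\nu$ with $\nu q\in\LL$. Both numbers have length
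$L^{O(1)}$. Binary search on $\lambda$ in (\ref{aux}) therefore needs
$L^{O(1)}$ steps. In a basis of $\LL$, each step is an integer feasibility
problem in $m$ variables of size $L^{O(1)}$. Kannan's algorithm \cite{Kan}
solves it in time $m^{O(m)}L^{O(1)}$.
\end{proof}

\begin{rmk}
Eisenbrand and Shmonin consider $\max\{w\cdot x:Bx\leq b,\ x\in\zz^m\}$
with real $b$. Let $B$ be integral of rank $m$, put $\LL=B\zz^m$, and,
after scaling $w$, choose an integral $c$ with $B^{\sf T}c=w$. Reading $u$
in (\ref{diff}) as the real slack vector of an optimal solution shows that
their gap is the supremum of $c\cdot v$ over all $v\in V$ with
$\lfloor v^+\rfloor$ optimal. If we replace $\lambda q_i+1$ by
$\lambda q_i$ in (\ref{aux}), then the optimal value becomes the supremum
of all $\lambda$ with $\lfloor\lambda q^+\rfloor$ optimal. Lemmas
\ref{round} and \ref{flags} are unaffected. So their gap is also
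approximated within a factor $1+\eps$ in the time stated in Theorem
\ref{approx}.
\end{rmk}

The exponent of $n$ in Theorem \ref{approx} has to grow with $m$, even for
very coarse approximations, unless ${\rm FPT}={\rm W[2]}$.

\begin{prop}
For every constant $\alpha\geq1$, approximating $\gap(A,c)$ within a factor
$\alpha$ is ${\rm W[2]}$-hard in the parameter $m$.
\end{prop}

\begin{proof}
{\sc Set Cover} asks whether $s$ members of a family $\mathcal F$ cover
$\{1,\ldots,N\}$. It is W[2]-hard in $s$ \cite{DF}. Choose an integer
$P>2\alpha(s+1)$, and let $p_e$ be the least power of the $e$-th prime with
$p_e\geq P$. Put $\Pi=p_1\cdots p_N$ and $w_F=\prod_{e\in F}p_e$. We use
variables $y,z_i,x_{iF},x'_{iF}$ for $1\leq i\leq s$ and $F\in\mathcal F$.
The cost is $y$, and $V$ is defined by
$$ x_{iF}\;=\;y-w_Fz_i\;=\;-x'_{iF} . $$
This system has polynomial size, and $m=s+1$.

Suppose that $F_1,\ldots,F_s$ is a cover. Define $v\in V$ by $y=\Pi-1$ and
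$z_i=y/w_{F_i}$. In a vector of $\LL$ below $\lceil v^+\rceil$, all
$x_{iF_i}$ vanish. Its cost is therefore a multiple of $\Pi$ that is at
most $\Pi-1$, so it is not improving. Hence $v$ is admissible and
$\gap(A,c)\geq\Pi-1\geq\Pi/2$.

Suppose that there is no cover, and consider a circuit with $y>0$. For each
$i$, either $z_i=0$ or some $x_{iF}=0$. Otherwise its support would
properly contain that of the vector in $V$ with $z_i=1$, $y=0$ and all
other $z_j=0$. So $y$ is the least common multiple of at most $s$ of the
numbers $w_F$, and $y\leq\Pi/P$. Lemma \ref{admissible} now gives
$\gap(A,c)\leq m\Pi/P<\Pi/(2\alpha)$. A number between $\gap(A,c)/\alpha$
and $\gap(A,c)$ distinguishes the two cases.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ali} I.~Aliev, On the lattice programming gap of the group
problems, \emph{Oper. Res. Lett.} {\bf 43} (2015), 199--202.

\bibitem{BERW} E.~Bach, F.~Eisenbrand, T.~Rothvoss and R.~Weismantel,
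Forall-exist statements in pseudopolynomial time, arXiv:2311.07214.

\bibitem{BW} A.~Barvinok and K.~Woods, Short rational generating functions
for lattice point problems, \emph{J. Amer. Math. Soc.} {\bf 16} (2003),
957--979.

\bibitem{BKKPS} M.~Bria\'nski, M.~Kouteck\'y, D.~Kr\'al', K.~Pek\'arkov\'a
and F.~Schr\"oder, Characterization of matrices with bounded Graver bases
and depth parameters and applications to integer programming,
\emph{Math. Program.} (2024). Numbering as in arXiv:2202.05299.

\bibitem{CGST} W.~Cook, A.~M.~H.~Gerards, A.~Schrijver and \'E.~Tardos,
Sensitivity theorems in integer linear programming, \emph{Math. Program.}
{\bf 34} (1986), 251--264.

\bibitem{DHOW} J.~A.~De Loera, R.~Hemmecke, S.~Onn and R.~Weismantel,
$N$-fold integer programming, \emph{Discrete Optim.} {\bf 5} (2008),
231--241.

\bibitem{DF} R.~G.~Downey and M.~R.~Fellows, \emph{Parameterized
Complexity}, Springer, 1999.

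\bibitem{EHPS} F.~Eisenbrand, N.~H\"ahnle, D.~P\'alv\"olgyi and G.~Shmonin,
Testing additive integrality gaps, \emph{Math. Program.} {\bf 141} (2013),
257--271.

\bibitem{ES} F.~Eisenbrand and G.~Shmonin, Parametric integer programming
in fixed dimension, \emph{Math. Oper. Res.} {\bf 33} (2008), 839--850.
Numbering as in arXiv:0801.4336.

\bibitem{HOR} R.~Hemmecke, S.~Onn and L.~Romanchuk, $n$-fold integer
programming in cubic time, \emph{Math. Program.} {\bf 137} (2013),
325--341.

\bibitem{HS} S.~Ho\c{s}ten and B.~Sturmfels, Computing the integer
programming gap, \emph{Combinatorica} {\bf 27} (2007), 367--382. Numbering
as in arXiv:math/0301266.

\bibitem{Kan} R.~Kannan, Minkowski's convex body theorem and integer
programming, \emph{Math. Oper. Res.} {\bf 12} (1987), 415--440.

\bibitem{SS} F.~Santos and B.~Sturmfels, Higher Lawrence configurations,
\emph{J. Combin. Theory Ser. A} {\bf 103} (2003), 151--164.

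\bibitem{Stu} B.~Sturmfels, \emph{Gr\"obner Bases and Convex Polytopes},
Amer. Math. Soc., 1996.

\bibitem{Sul} S.~Sullivant, Small contingency tables with large gaps,
\emph{SIAM J. Discrete Math.} {\bf 18} (2005), 787--793.

\end{thebibliography}

\end{document}
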